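# A Short Proof of the Bounds on the Sparsity Weight in Quadratic Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilen, Puy, Gribonval and Daudet stated four conditions as necessary and sufficient for recovering a given signal by quadratic basis pursuit. We give a short proof that uses only Gram matrices and the inequalities $\operatorname{Re}w\le|w|\le(1+|w|^2)/2$. The printed statement needs two repairs. The zero matrix must be excluded from one auxiliary problem, and for complex data necessity can fail when a condition holds with equality. Our proof also decides the equality case, so it gives an exact criterion for every nonzero signal, all measurement vectors and every positive weight. Two examples show that the second repair cannot be avoided.

**Index Terms:** compressed sensing, phase retrieval, phase calibration, exact recovery.

## I. Introduction

In compressed sensing, a sparse vector $x\in\mathbb C^N$ is to be found from a few numbers $m_i'x$, where $m_1,\dots,m_M\in\mathbb C^N$ are known and the prime is the conjugate transpose [1]. In phase retrieval only $|m_i'x|^2$ is observed. These data are linear in $xx'$. PhaseLift [2] looks for that matrix by minimizing the trace, and quadratic basis pursuit [3] adds an $\ell_1$ penalty.

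Phase calibration [4], [5] leads to the same program for $L$ signals. Stack them into $x\in\mathbb C^{LN}$ and put $X=xx'$. For a matrix $Z$ with $N\times N$ blocks $Z_{k,\ell}$, let $\mathcal A(Z)=(m_i'Z_{k,\ell}m_i)_{i,k,\ell}$. The program **Phase-Cal** is

$$
\hat X=\operatorname*{arg\,min}_{W}\ f_\lambda(W)\quad\text{subject to}\quad W\succeq0,\quad \mathcal A(W)=\mathcal A(X). \tag{1}
$$

Here $f_\lambda(W)=\operatorname{Tr}W+\lambda\|W\|_1$, with $\lambda>0$ and the entrywise $\ell_1$ norm. We write $\hat X=X$ to mean that $X$ is the unique minimizer.

For real Gaussian measurements and $L=1$, Li and Voroninski [6] found a sufficient range for $\lambda$. Bilen, Puy, Gribonval and Daudet [5, Theorem 1] described the range for any given instance through three auxiliary minimizations. Their proof, the only one we know of, takes about forty numbered displays. It uses a Schur complement, a second eigendecomposition and a half-angle expansion of the complex sign.

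General tools offer another route. Uniqueness can be expressed through descent cones [7]. The descent cone of the group $\ell_1$ norm, which includes the complex $\ell_1$ norm, is computed in [8]. The feasible directions of a convex cone at a point form the sum of the cone and the line through that point [9]. For the semidefinite cone, their block form follows from Albert's criterion [10], and is derived with Schur complements in [11] and [12, Lemma 3.5].

Two further ideas have precedents. The use of $\operatorname{Re}w\le|w|$ to prove $\ell_1$ recovery is standard, and strict conditions of this type are known to be necessary for real vectors but not for complex ones [13, Section 4.4]. Yi and Xu [11] corrected a similar claim of necessity for the nuclear norm.

In this note we keep the function $G$ and the normalization of the trace from [5], and replace the rest of the argument by two observations. One Gram factorization gives both inclusions of the block form at once. One exact formula for the change in $f_\lambda$ gives sufficiency, necessity and the equality case together. No Schur complement, subdifferential or duality is needed, and none of the results above is used.

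## II. A Short Derivation of the Bounds on $\lambda$

Recovery of $x=0$ is trivial, so let $x\ne0$. Let $E$ be unitary with first column $x/\|x\|_2$, and let $\Omega$ be the set of positions $\omega$ where $X_\omega\neq0$. Writing $\mathsf R$ for the range, the cone and the function used in [5] are

$$
S=\left\{E\begin{bmatrix}a&b'\\ b&C\end{bmatrix}E' \;:\; a\in\mathbb R,\ C\succeq0,\ b\in\mathsf R(C)\right\},
$$

$$
G(Z)=\sum_{\omega\notin\Omega}|Z_\omega|+\sum_{\omega\in\Omega}|X_\omega|\operatorname{Re}\frac{Z_\omega}{X_\omega}.
$$

The second sum equals $\operatorname{Re}\langle\operatorname{sign}X,Z\rangle$. For $p\in\{1,-1,0\}$ put

$$
T_p=\{Z\in S:\ \mathcal A(Z)=0,\ \operatorname{Tr}Z=p\},\qquad \mathcal G_p=\inf_{Z\in T_p}G(Z),
$$

where $T_0$ carries the extra constraint $\|Z\|_1=1$. A minimizer, if there is one, is denoted by $D_p$. We use $\inf\emptyset=+\infty$ and $1/(\pm\infty)=0$.

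Theorem 1 of [5] asserts that $\hat X=X$ if and only if the following all hold:

- **C1:** if $\mathcal G_1<0$, then $\lambda<-1/\mathcal G_1$.
- **C2:** $\mathcal G_{-1}>0$.
- **C3:** $\lambda>1/\mathcal G_{-1}$.
- **C4:** $\mathcal G_0>0$.

The constraint $\|Z\|_1=1$ is our first repair. Without it $Z=0$ is admissible, and C4 never holds. Clearing denominators shows that C1–C4 together say exactly

$$
p+\lambda\mathcal G_p>0\qquad\text{for }p=1,-1,0. \tag{2}
$$

The second repair concerns equality in (2). Call $Z$ *aligned* if $Z_\omega/X_\omega$ is real for every $\omega\in\Omega$.

**Theorem 1.** *We have $\hat X=X$ if and only if, for each $p\in\{1,-1,0\}$,*

$$
p+\lambda\mathcal G_p\ge0,\quad\text{with strict inequality if some minimizer }D_p\text{ is aligned.} \tag{3}
$$

The theorem does not assume that minimizers exist. In terms of C1–C4 it gives the following.

**Corollary 1.** *Conditions C1–C4 always imply $\hat X=X$. Suppose further that $D_p$ exists whenever $T_p\ne\emptyset$, as the definition in [5] presupposes. Then the converse holds*

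*(a) for every $\lambda$, if $x$ and the $m_i$ are real;*

*(b) for complex data and every $\lambda$ other than $-1/\mathcal G_1$ and $1/\mathcal G_{-1}$, if at least one of $D_1$, $D_{-1}$ exists and is unique.*

We begin with the two observations.

**Lemma 1.** $S=\{W-\tau X:\ W\succeq0,\ \tau\in\mathbb R\}$.

*Proof of Lemma 1.* In the basis $E$, subtracting $\tau X$ changes the corner $a$ arbitrarily and changes nothing else. It therefore suffices to find the pairs $(b,C)$ that occur in positive semidefinite matrices. These are the Gram matrices $[v\ \,V]'[v\ \,V]$, for which $C=V'V$ and $b=V'v$. So $C$ is any positive semidefinite matrix, and $b$ is any vector in $\mathsf R(V')=\mathsf R(V'V)=\mathsf R(C)$. ∎

**Lemma 2.** *Let $\rho(u)=|1+u|-1-\operatorname{Re}u$. Then $0\le\rho(u)\le|u|^2/2$, and $\rho(u)=0$ exactly when $u$ is real and $u\ge-1$. For Hermitian $Z$ and $t>0$,*

$$
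f_\lambda(X+tZ)-f_\lambda(X)=t\big(\operatorname{Tr}Z+\lambda G(Z)\big)+\lambda\sum_{\omega\in\Omega}|X_\omega|\,\rho\!\left(\frac{tZ_\omega}{X_\omega}\right). \tag{4}
$$

*Proof of Lemma 2.* The bounds are $\operatorname{Re}w\le|w|\le(1+|w|^2)/2$ at $w=1+u$, and the first is an equality exactly when $w\ge0$. An entry outside $\Omega$ changes the $\ell_1$ norm by $t|Z_\omega|$. An entry in $\Omega$ changes it by $|X_\omega|(\operatorname{Re}u+\rho(u))$, where $u=tZ_\omega/X_\omega$. Summing gives (4). ∎

*Proof of Theorem 1.* Assume (3), and let $W\ne X$ be feasible for (1). By Lemma 1 and rescaling, $W=X+tZ$ with $t>0$ and $Z$ in some $T_p$. Both terms on the right of (4) are nonnegative. If both vanished, $Z$ would be an aligned minimizer with $p+\lambda\mathcal G_p=0$, which (3) excludes. Hence $f_\lambda(W)>f_\lambda(X)$.

Conversely, assume $\hat X=X$ and let $Z\in T_p$. Write $Z=W-\tau X$ as in Lemma 1. For small $t>0$, the matrix $X+tZ=(1-t\tau)X+tW$ is feasible and differs from $X$, so (4) is positive. The last term of (4) is $O(t^2)$, so $p+\lambda G(Z)\ge0$. If $Z$ is aligned, that term is zero for small $t$, so $p+\lambda G(Z)>0$. This proves (3). ∎

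*Proof of Corollary 1.* Sufficiency holds because (2) implies (3). For the converse, assume $\hat X=X$. By Theorem 1 we only have to rule out $p+\lambda\mathcal G_p=0$.

(a) Suppose this equality holds, and let $Z=\operatorname{Re}D_p$. The real part of a positive semidefinite matrix is positive semidefinite, so $Z\in S$ by Lemma 1. Also $\mathcal A(Z)=0$, $\operatorname{Tr}Z=p$ and $G(Z)\le G(D_p)$.

By Lemma 1, $S$ does not depend on the choice of $E$, so take $E$ real. If $Z=0$, the blocks of $D_p$ satisfy $a=\operatorname{Tr}C=0$. Then $C=0$, $b=0$ and $D_p=0$, which is impossible. Thus $Z$, rescaled if $p=0$ (in which case $\mathcal G_0=0$), is a real minimizer. It is aligned, contradicting (3).

(b) For $p=\pm1$, equality occurs only at the two excluded weights. For $p=0$, it would give $G(D_0)=0$. Let $D_q$ be unique, with $q=1$ or $q=-1$. Since $S$ is closed under addition by Lemma 1 and $G$ is subadditive, $D_q+D_0$ would be a second minimizer on $T_q$. ∎

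**Remark 1.** One could instead repair C4 by reading it as "$G(Z)>0$ for all $Z\in T_0$". This also implies (3) for $p=0$, and it agrees with our reading when $D_0$ exists or $T_0$ is empty. Corollary 1 and the examples below hold under either reading.

## III. Examples

Lemma 2 of [5] asserts, without proof of this direction, that a feasible direction with $\operatorname{Tr}Z+\lambda G(Z)\le0$ prevents recovery. However, the first term of (4) can vanish while the second is positive. This happens in both examples below. In each, $L=1$ and $M=3$. We write $j=\sqrt{-1}$ and $Z_{12}=\xi+j\eta$.

**Example 1 (recovery although C3 fails).** Take $x=(1,3,0)^T$ and $m_i=(u_i,1,0)^T$ with $u_i=1-j,\ -1+j,\ -3-j$. For Hermitian $Z$, the equations $\mathcal A(Z)=0$ read

$$
2Z_{11}\pm2(\xi-\eta)+Z_{22}=0,\qquad 10Z_{11}-6\xi-2\eta+Z_{22}=0.
$$

Their solutions are

$$
Z=\begin{bmatrix}sH&h\\ h'&d\end{bmatrix},\qquad H=\begin{bmatrix}1&1+j\\ 1-j&-2\end{bmatrix},\qquad s,d\in\mathbb R,\quad h\in\mathbb C^2.
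$$

If $Z\in S$, testing it on the vectors $(3,-1,0)^T$ and $(0,0,1)^T$, both orthogonal to $x$, gives $s,d\ge0$. Conversely, let $s,d\ge0$ and $h=0$. The upper $2\times2$ block of $X+tZ$ has trace $10-ts$ and determinant $ts-4t^2s^2$. Hence $X+tZ\succeq0$ for small $t>0$, and $Z\in S$.

For the solutions in $S$ we have

$$
\operatorname{Tr}Z=d-s,\qquad G(Z)=s+d+2\|h\|_1,\qquad \|Z\|_1=(3+2\sqrt2)s+d+2\|h\|_1 .
$$

So all three minimizers exist, are unique and have $h=0$. The values are

$$
\mathcal G_1=\mathcal G_{-1}=1,\qquad \mathcal G_0=1/(2+\sqrt2).
$$

At $\lambda=1$, condition C3 fails. Yet every feasible $X+Z$ satisfies

$$
f_1(X+Z)-f_1(X)=2d+2\|h\|_1+2\left(\sqrt{(3+s)^2+s^2}-(3+s)\right),
$$

which is positive unless $Z=0$. Thus $\hat X=X$, and the exception for the endpoints in Corollary 1(b) cannot be dropped.

**Example 2 (recovery although C4 fails).** Take $x=(1,2)^T$ and $m_i=(u_i,1)^T$ with $u_i=1,\ -1,\ 1-2j$. The equations $\mathcal A(Z)=0$ are $Z_{11}\pm2\xi+Z_{22}=0$ and $5Z_{11}+2\xi-4\eta+Z_{22}=0$. The feasible matrices are therefore

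$$
X+s\begin{bmatrix}1&j\\ -j&-1\end{bmatrix},\qquad 0\le s\le\tfrac32,
$$

since the trace is $5$ and the determinant is $3s-2s^2$. This direction has zero trace and $G=0$, so $\mathcal G_0=0$ and C4 fails. The objective equals $5+\lambda\big(5+2\sqrt{4+s^2}\big)$, so $\hat X=X$ for every $\lambda>0$.

## IV. Conclusions

The bounds on $\lambda$ in [5] follow from one Gram factorization and the identity (4). Once the zero matrix is excluded, C1–C4 are always sufficient for recovery. They are also necessary, except when $p+\lambda\mathcal G_p=0$ for some $p$ that has no aligned minimizer. This exception does not affect the equivalence for real data with attained minima. For complex data it makes the printed equivalence false, and Theorem 1 is the exact statement that replaces it.
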